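\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\orth}{orth}

\title{Orthogonalized Alternating Least Squares Converges without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonalized Alternating Least Squares (Orth-ALS) is run in practice from a single random initialization, but its recovery guarantee is for a version that re-randomizes the estimates after each factor is found. We prove that recovery does not need these restarts. On symmetric tensors with comparable weights, the unmodified iteration finds all $k$ factors with probability one when their correlations are at most a small constant times $1/k$, and this order is optimal. If the modes are updated in place with an arbitrarily small proximal term, the iteration converges on almost every tensor. It then recovers random tensors of rank up to order $\sqrt d$ in dimension $d$ for arbitrary weights. For comparable weights it reaches rank linear in $d$, and continuing with ordinary ALS gives the exact decomposition. These almost-sure results do not bound the number of iterations. For the symmetric iteration we show that inverse-polynomial noise gives a bound nearly linear in $k$ from every initialization.
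\end{abstract}

\section{Introduction}

The CP decomposition writes a tensor as a short sum of rank-one terms, and is a basic step in learning latent variable models \citep{aghkt}. It is NP-hard to compute in general \citep{hastad}. Practitioners usually choose all $k$ estimates at random, once, and improve them together by Alternating Least Squares (ALS). Guarantees for alternating methods describe something different. They rely on a good initialization, on far more than $k$ terms, or on a fresh random start for each factor.

\citet{sv} narrowed this gap with Orth-ALS, which orthogonalizes the estimates between ALS steps, as subspace iteration does for matrices. They proved that it recovers a symmetric tensor when $\gamma c_{\max}=o(k^{-2})$, where $\gamma$ is the ratio of the extreme weights and $c_{\max}$ is the largest correlation between two factors. For random factors in dimension $d$ this allows rank about $d^{1/4}$. Their theorem also changes the algorithm: the remaining estimates are redrawn each time a factor has been found. From their experiments they suggested that the restarts are unnecessary and that the restriction on the rank comes from the analysis.

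Restarts are hard to remove because of the way the columns interact. While the early columns are searching, the later ones are pushed through nonlinear maps and moving projections. By the time the early columns settle, the later ones bear no resemblance to random vectors, so an argument based on a gap in the initial correlations no longer applies.

In this paper we prove recovery from a single random start.
\begin{itemize}
\item The symmetric iteration, with no modification, recovers every factor with probability one when $\gamma c_{\max}$ is at most a small constant times $1/k$. It can fail at $c_{\max}=1/k$.
\item With in-place updates and an arbitrarily small proximal term, Orth-ALS converges on almost every tensor, whether or not it has low rank. Its limit is a sequence of strict local maxima of successively deflated tensors.
\item If the factor matrices are spectrally close to orthonormal, \emph{every} such sequence recovers all the factors. This covers asymmetric tensors, and random tensors of rank up to a constant times $d/\gamma^2$. Switching to ordinary ALS afterwards gives the exact decomposition. A second condition covers random tensors of rank up to a constant times $\sqrt d$ with no restriction on the weights.
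\end{itemize}

The proofs keep only one property of the initialization: it avoids sets of measure zero. We show that the iteration preserves this property, that the states leading to failure have measure zero, and that the errors of $k$ successive deflations do not accumulate.

This approach does not bound the length of the initial search. We obtain a bound nearly linear in $k$ when very small noise is added to the updates. \citet{sv} also observed that all factors seem to converge within about $\log k$ iterations, and we do not prove this.

Section~\ref{sec:back} reviews related work and Section~\ref{sec:not} fixes notation. Section~\ref{sec:alg} describes the algorithm and states the results. Section~\ref{sec:over} presents the method of proof on orthogonal tensors. The remaining proofs are in the Appendix.

\section{Background and Related Work}\label{sec:back}

\subsection{Related Work on Tensor Decomposition}

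Noiseless tensors with linearly independent factors can be decomposed by simultaneous diagonalization \citep{lra}. Sum-of-squares methods handle random tensors of rank nearly $d^{3/2}$ in polynomial time \citep{mss}, and higher ranks in subexponential time \citep{jmx}. Our results do not enlarge the class of tractable tensors. They concern the behavior of a simple iteration that is used in practice.

\subsection{Alternating Least Squares}

ALS fixes two factor matrices and solves a least squares problem for the third. \citet{hinw} prove local convergence for orthogonal and incoherent tensors. \citet{asv} prove global convergence for a parallel version that fits a rank-$k$ tensor with $O(k^2)$ terms. For versions that impose orthogonality by polar decomposition, \citet{yang} and \citet{yehu} use proximal terms to prove convergence to a stationary point. \citet{wl} and \citet{hly} recover several factors simultaneously by orthogonalized updates, after an initialization computed from a matrix eigenvalue problem.

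\subsection{Tensor Power Method and Deflation}

With one column, ALS is the tensor power method. \citet{agj} analyze it on incoherent tensors, using many SVD-based initializations. \citet{km} introduce a shift to make the symmetric method monotone, and \citet{usch} proves convergence of the in-place method. Greedy orthogonal deflation is studied by \citet{kolda}, and the accumulation of deflation errors by \citet{mhg}. \citet{gm} and \citet{sbrl} study the local optima of non-orthogonal fourth-order tensors.

We use two standard tools from optimization: convergence through the {\L}ojasiewicz inequality \citep{ama}, and avoidance of saddle points through the center-stable manifold theorem \citep{lee}. In general the second tool gives no polynomial time bound \citep{du}. It also does not apply to Orth-ALS directly, because each column ascends an objective that the earlier columns keep changing.

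\section{Notation}\label{sec:not}

We write $M_i$ for the $i$th column of $M$, and $\|\cdot\|$ for the Euclidean or operator norm. Let $\|M\|_\star$ be the largest $\ell_1$ norm of a row or column. This norm is submultiplicative and $\|M\|\le\|M\|_\star$. The entrywise and Khatri--Rao products are $\circ$ and $\odot$. The coordinate projection onto $J\subseteq[k]$ is $\Pi_J$. A \emph{frame} is a matrix with orthonormal columns, and $\orth(M)$ is the frame produced by Gram--Schmidt. We regard $T\in\R^{d\times d\times d}$ as a trilinear form with unfoldings $T_{(n)}$, so column $j$ of $T_{(1)}(Z\odot Y)$ is $T(\cdot,Y_j,Z_j)$.

A rank-$k$ tensor is $T=\sum_{i=1}^k w_i\,A_i\otimes B_i\otimes C_i$, with unit factors and positive weights. Put $W=\mathrm{diag}(w)$ and $\gamma=w_{\max}/w_{\min}$. We use three measures of incoherence, each maximized over the three factor matrices:
\[
\epsilon=\|A^TA-I\|,\qquad \phi=\|A^TA-I\|_F,\qquad \nu=\|A^TA-I\|_\star .
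\]
Both $\phi$ and $\nu$ lie between $\epsilon$ and $kc_{\max}$. For $k\le d$ uniformly random factors, $\epsilon=O(\sqrt{k/d})$ and $\phi,\nu=O(k/\sqrt d)$ with probability at least $0.99$.

Throughout, $\delta_0>0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute, except in Appendix~\ref{app:dyn}. Recovery is always up to relabelling the factors and changing their signs in ways that preserve $T$.

\section{The Algorithm: Orth-ALS without Restarts}\label{sec:alg}

Algorithm~\ref{alg} gives two schedules for the updates. The \emph{parallel} schedule is the iteration of \citet{sv}. On a symmetric tensor with a common start $X=Y=Z$, the three frames remain equal, and this is the case they analyze. The \emph{in-place} schedule uses each new frame immediately, as ordinary ALS does.

\begin{algorithm}[h]\caption{Orth-ALS from a single initialization}\label{alg}
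\textbf{Input:} Tensor $T$, initial frames $X,Y,Z\in\R^{d\times k}$, number of sweeps $N$, parameter $\mu>0$.
\begin{algorithmic}[1]
\FOR{$t=1:N$}
\IF{the schedule is parallel}
\STATE $(X,Y,Z)\gets\big(\orth(T_{(1)}(Z\odot Y)),\ \orth(T_{(2)}(Z\odot X)),\ \orth(T_{(3)}(Y\odot X))\big)$
\ELSE
\STATE $X\gets\orth(T_{(1)}(Z\odot Y)+\mu X)$
\STATE $Y\gets\orth(T_{(2)}(Z\odot X)+\mu Y)$
\STATE $Z\gets\orth(T_{(3)}(Y\odot X)+\mu Z)$
\ENDIF
\ENDFOR
\STATE Let $\hat A,\hat B,\hat C$ be $T_{(1)}(Z\odot Y)$, $T_{(2)}(Z\odot X)$, $T_{(3)}(Y\odot X)$ with columns normalized
\STATE \textbf{return} $\hat A,\hat B,\hat C$ and $\hat w_j=|T(X_j,Y_j,Z_j)|$
\end{algorithmic}
\end{algorithm}

A sweep costs three tensor--matrix contractions and $O(dk^2)$ further operations, as in ALS. For the in-place schedule we draw the initial frames independently, from any densities on the frames of the column spaces of the three unfoldings. One choice is $X=\orth(T_{(1)}G)$ with $G$ Gaussian.

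The parameter $\mu$ may be arbitrarily small. We use it to control a column that the earlier columns push towards a zero of its update, and we do not know whether it can be dropped.

\paragraph{Hybrid-ALS.} \citet{sv} recommend running Orth-ALS for some sweeps and then continuing with ordinary ALS. We use their name, Hybrid-ALS, for ordinary ALS started from the output $\hat A,\hat B,\hat C$.

\subsection{Performance Guarantees}

Our first result removes the restarts from the guarantee of \citet{sv}, under an assumption that is weaker by a factor of $k$.

\begin{theorem}\label{thm:sym}
Let $T=\sum_{i=1}^k w_iA_i^{\otimes3}$ satisfy $\gamma\nu\le\delta_0$, which holds if $\gamma c_{\max}\le\delta_0/k$. Run the parallel schedule from one uniformly random frame $X=Y=Z$. With probability one the iterates converge geometrically, and in the limit $\|\hat A_i-A_i\|=O(\gamma\nu^2)$ and $\hat w_i/w_i=1+O(\nu)$ for all $i$.
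\end{theorem}

The constants in the geometric convergence depend on the initialization. A very small perturbation gives a uniform bound.

\begin{theorem}\label{thm:rate}
Let $T=\sum_{i=1}^k w_iA_i^{\otimes3}$ with $k\ge2$ and $w_{\max}=1$. Let $0<\sigma\le(\gamma k)^{-1/\delta_0}$ and assume $\gamma\nu\le\delta_0/\log(1/\sigma)$. In the iteration of Theorem~\ref{thm:sym}, add to each column, before each orthogonalization, an independent $N(0,\sigma^2I)$ vector in the span of the factors. From every initial frame, with probability at least $1-\sigma$, after $O(k\log(1/\sigma))$ sweeps we have $\|\hat A_i-A_i\|=O(\gamma\nu^2+\gamma\sqrt\sigma)$ for all $i$.
\end{theorem}

We now turn to the in-place schedule. Given frames $X,Y,Z$, let $\mathcal S_j$ be the set of triples of unit vectors $(x,y,z)$ with $x\perp X_i$, $y\perp Y_i$ and $z\perp Z_i$ for all $i<j$.

\begin{theorem}\label{thm:generic}
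For almost every $T\in\R^{d\times d\times d}$, every $k\le d$, and all but finitely many $\mu>0$, the in-place iterates converge geometrically with probability one. In the limit, each $(X_j,Y_j,Z_j)$ is a strict local maximum of $T$ on $\mathcal S_j$.
\end{theorem}

Thus the simultaneous iteration finds a solution that could also be built by optimizing and deflating one column at a time. By comparison, the objective of ordinary ALS can fail to have a minimizer on a set of tensors of positive measure \citep{dsl}. Our main result is that for incoherent tensors every such limit is correct.

\begin{theorem}\label{thm:main}
Let $T=\sum_{i=1}^k w_i\,A_i\otimes B_i\otimes C_i$. In each of the following cases, for all but finitely many $\mu>0$, the in-place iterates converge geometrically with probability one, and the limit satisfies the stated bounds in all three modes.
\begin{enumerate}
\item[(i)] For every tensor with $\gamma\epsilon\le\delta_0$: $\ \|\hat A_i-A_i\|=O(\gamma\epsilon^2)$ and $\hat w_i/w_i=1+O(\epsilon)$ for all $i$.
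\item[(ii)] For every choice of weights and almost every $(A,B,C)$ with $\phi\le\delta_0$: $\ \|\hat A-A\|_F=O(\phi)$, and $\hat w_i/w_i=1+O(\phi)$ for all $i$.
\end{enumerate}
\end{theorem}

For random factors, Theorem~\ref{thm:main} applies up to rank a constant times $\max\{d/\gamma^2,\sqrt d\}$. The remaining error is a bias caused by orthogonalization, and in case (i) ordinary ALS removes it.

\begin{theorem}\label{thm:hybrid}
In case (i) of Theorem~\ref{thm:main}, with probability one there is an $N_0$ such that Hybrid-ALS, switching after any $N\ge N_0$ sweeps, converges to the exact decomposition of $T$. After $t$ sweeps of ordinary ALS, the error in every factor is $O(2^{-t})$.
\end{theorem}

If one is willing to whiten a single unfolding, the dependence on $\gamma$ disappears at linear rank too. Multiply the first mode by $(T_{(1)}T_{(1)}^T)^{-1/2}$, taken on the span of $A$. The new first factor matrix, with the weights absorbed, has Gram matrix $(B^TB\circ C^TC)^{-1}=I+O(\epsilon^2)$. So Theorem~\ref{thm:hybrid} applies to the whitened tensor whenever $\epsilon\le\delta_0/2$.

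\subsection{Limits of the Tensor Power Method}

The first column of Orth-ALS follows the tensor power method, so any trap for that method is also a trap for Orth-ALS.

\begin{proposition}\label{prop:traps}
\begin{enumerate}
\item[(a)] For every $k\ge3$ there is a symmetric tensor with equal weights and $c_{\max}=1/k$ with the following property. In the iterations of Theorems~\ref{thm:sym} and~\ref{thm:main}, with positive probability $\hat A_1$ converges to a vector whose correlation with every factor is at most $\sqrt{2/k}$.
\item[(b)] For every $\rho\in(0,1/2)$ there is an asymmetric tensor of rank $12$, with equal weights and $c_{\max}=\rho$, with the following property. Under the parallel schedule with independent random frames, with positive probability $(X_1,Y_1,Z_1)$ approaches a cycle of length four on which $T(X_1,Y_1,Z_1)=0$.
\end{enumerate}
\end{proposition}

In (a) we have $\epsilon,\phi,\nu<1$. So for equal weights, the incoherence assumptions of Theorems~\ref{thm:sym} and~\ref{thm:main} are optimal up to the value of $\delta_0$. Part (b) explains why we change the schedule for asymmetric tensors: no bound on the incoherence makes the parallel schedule converge almost surely.

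\section{Proof Overview: the Orthogonal Tensor Case}\label{sec:over}

We first treat symmetric tensors with orthonormal factors. The two lemmas are stated generally enough to be reused.

A sweep of the symmetric iteration is $\Phi(X)=\orth(M)$, where $M_j=T(\cdot,X_j,X_j)$. The first $j$ columns evolve without reference to the others. Fix $j$, and let $P^{(t)}$ be the projection orthogonal to the first $j-1$ columns at time $t$. Up to positive scaling, the weighted correlations $v=WA^TX_j$ obey
\begin{equation}\label{eq:v}
v^{(t+1)}=K_t\,(v^{(t)}\circ v^{(t)}),\qquad K_t=WA^TP^{(t+1)}AW^{-1}.
\end{equation}
When the earlier columns have nearly converged, $K_t$ is close to the projection onto the factors not yet found. The update is then close to entrywise squaring, which selects one coordinate unless there is a tie. We know little about the distribution of $v$ at that time, but the next lemma shows that it has a density.

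\begin{lemma}\label{lem:null}
If the factors are linearly independent, then $\Phi$ is defined almost everywhere and pulls null sets of frames in the span of $A$ back to null sets.
\end{lemma}
\begin{proof}
Let $P_j$ be the projection orthogonal to $X_1,\dots,X_{j-1}$. Consider the condition that $M$ has rank $k$ and, for each $j$, the condition that $[M_1,\dots,M_{j-1},\,T(X_j,\cdot,\cdot)P_j]$ has rank $k$. Each is the nonvanishing of a polynomial in $X$ and is unaffected by the signs of the columns. So each holds almost everywhere if it holds somewhere.

If $X$ is the orthogonalization of the dual basis of $A$, then $A^TX$ is triangular and invertible. Hence $M_1,\dots,M_i$ and $A_1,\dots,A_i$ have the same span for every $i$, which gives the first condition. For the second, keep the first $j-1$ of these columns, so that the range of $P_j$ contains $A_j,\dots,A_k$. Choose $X_j$ in that range, orthogonal to none of $A_j,\dots,A_k$. Then $T(X_j,u,\cdot)=\sum_lw_l\langle A_l,X_j\rangle\langle A_l,u\rangle A_l$ takes every value in the span of $A$ modulo $A_1,\dots,A_{j-1}$.

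The derivative of $\Phi$ is block triangular. Its $j$th diagonal block is a nonzero multiple of $u\mapsto T(X_j,u,\cdot)$, for $u\perp X_1,\dots,X_j$, followed by the projection orthogonal to $M_1,\dots,M_j$. Under our conditions every such block is onto. So $\Phi$ is a submersion almost everywhere.
\end{proof}

For $\eta>0$ and nonempty $S\subseteq[k]$, let $\mathcal B_S$ be the cone of nonzero $v$ with $v_l\ge0.9\|v\|_\infty$ for $l\in S$ and $|v_l|\le2\eta\|v\|_\infty$ for $l\notin S$. Call $v$ \emph{$J$-dominated} if $\|v\|_\infty$ is attained at a coordinate in $J$.

\begin{lemma}\label{lem:square}
Let $\eta>0$ be at most a small absolute constant. Consider the iteration $v\mapsto\Pi_J(v\circ v)+E_t(v,v)$, where each $E_t$ is bilinear and $\|E_t(u,v)\|_\infty\le\eta\|u\|_\infty\|v\|_\infty$.
\begin{enumerate}
\item The orbit of a nonzero $J$-dominated vector eventually stays in $\mathcal B_S$ for some $S\subseteq J$.
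\item Let $S\subseteq J$ with $|S|\ge2$, and let $\mathcal V$ be a $|J|$-dimensional subspace of $J$-dominated vectors. The vectors in $\mathcal V$ whose whole orbit lies in $\mathcal B_S$ form a null set.
\item For $m\in J$, the cone $\mathcal B_{\{m\}}$ is invariant. If $E_t$ converges geometrically, then on this cone $v/v_m$ converges geometrically to the unique fixed point of the limiting normalized map.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale each iterate so that $\|v\|_\infty=1$. The iterates remain $J$-dominated, and the next iterate $v'$ satisfies
\begin{equation}\label{eq:drop}
|v_l'|\le(v_l^2+\eta)/(1-\eta).
\end{equation}
For $|v_l|\le0.9$ this is at most $\max\{0.95|v_l|,2\eta\}$. So a coordinate that drops to $0.9$ is permanently at most $2\eta$ after $O(\log(1/\eta))$ further steps. The coordinates that never drop form a nonempty subset of $J$ and are positive after the first step. This proves part 1 and the invariance in part 3.

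Now scale so that $v_m=1$, for some $m\in J$. If $\|v\|_\infty,\|\tilde v\|_\infty\le2$, the difference $\Delta=v-\tilde v$ evolves as
\begin{equation}\label{eq:diff}
\Delta'=\Pi_J\big((v+\tilde v)\circ\Delta\big)+e,\qquad\|e\|_\infty=O(\eta)\|\Delta\|_\infty .
\end{equation}
On $\mathcal B_{\{m\}}$ this is a contraction, which proves part 3.

For part 2, take distinct $m,l\in S$ and two orbits in $\mathcal B_S$. Suppose that $\|\Delta\|_\infty>0$ is attained in $S$. By \eqref{eq:diff}, that coordinate grows by a factor of at least $1.8-O(\eta)$, while those outside $S$ become $O(\eta)\|\Delta\|_\infty$. So the same situation recurs, and $\Delta$ grows without bound, which is impossible. The entries indexed by $J$ are coordinates on $\mathcal V$. If two vectors of $\mathcal V$ differ only in coordinate $l$, then $\|\Delta\|_\infty=|\Delta_l|$. Hence each line in that direction contains at most one vector of our set, and Fubini's theorem finishes the proof.
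\end{proof}

\begin{proposition}\label{prop:orth}
For orthonormal factors and arbitrary positive weights, the symmetric iteration converges to the factors with probability one.
\end{proposition}
\begin{proof}
After one sweep we may work in the span of $A$. Suppose that the first $j-1$ columns converge geometrically to $A_1,\dots,A_{j-1}$, and let $J=\{j,\dots,k\}$. Then $K_t\to\Pi_J$, and the subspace $\mathcal V_t=WA^T\mathrm{range}(P^{(t)})$ containing $v^{(t)}$ tends to $\R^J$. So Lemma~\ref{lem:square} applies from some time on, and $v^{(t)}$ stays in some $\mathcal B_S$ from some time $t_0$.

Fix $t_0$, $J$ and $S$ with $|S|\ge2$. The first $j-1$ columns at time $t_0$ determine $\mathcal V_{t_0}$ and all later $K_t$. By part 2 of Lemma~\ref{lem:square} and Fubini's theorem, the frames at time $t_0$ that give this outcome form a null set. By Lemma~\ref{lem:null} the outcome has probability zero. There are countably many choices, so almost surely $S=\{m\}$ with $m\in J$. By part 3, column $j$ converges geometrically to $A_m$.
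\end{proof}

For non-orthogonal factors the columns converge to slightly biased limits, and we must show that the biases do not add up. For Theorem~\ref{thm:main}, $K_t$ is no longer close to $\Pi_J$ as an operator on $\ell_\infty$. There we replace Lemma~\ref{lem:square} by an ascent argument and a classification of all possible limits.

\section{Conclusion}

One random initialization is enough for Orth-ALS to recover every factor of an incoherent tensor. With in-place updates and comparable weights, this holds up to rank linear in the dimension. The main remaining question is the length of the initial search. Even for orthogonal tensors, we do not know whether the noiseless iteration finishes in $O(\log k)$ sweeps. It would also be useful to know whether arbitrary weights can be handled at linear rank without whitening.

\begin{thebibliography}{99}\small
\bibitem[Absil et~al.(2005)]{ama} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 2005.
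\bibitem[Anandkumar et~al.(2014a)]{aghkt} A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 2014.
\bibitem[Anandkumar et~al.(2014b)]{agj} A. Anandkumar, R. Ge, M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.
\bibitem[Arvanitakis et~al.(2025)]{asv} D. Arvanitakis, V. Srinivas, A. Vijayaraghavan. Guarantees for alternating least squares in overparameterized tensor decompositions. \emph{NeurIPS}, 2025.
\bibitem[de~Silva and Lim(2008)]{dsl} V. de Silva, L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.}, 2008.
\bibitem[Du et~al.(2017)]{du} S. Du, C. Jin, J. Lee, M. Jordan, B. P\'oczos, A. Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem[Ge and Ma(2017)]{gm} R. Ge, T. Ma. On the optimization landscape of tensor decompositions. \emph{NeurIPS}, 2017.
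\bibitem[H{\aa}stad(1990)]{hastad} J. H{\aa}stad. Tensor rank is NP-complete. \emph{J. Algorithms}, 1990.
\bibitem[Hu et~al.(2025)]{hinw} N. Hu, M. Iwen, D. Needell, R. Wang. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037.
\bibitem[Huang et~al.(2018)]{hly} F. Huang, J. Li, X. You. Guaranteed simultaneous asymmetric tensor decomposition via orthogonalized alternating least squares. arXiv:1805.10348.
\bibitem[Jha et~al.(2026)]{jmx} A. V. Jha, D. Mazzali, J. Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.
\bibitem[Kolda(2001)]{kolda} T. Kolda. Orthogonal tensor decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 2001.
\bibitem[Kolda and Mayo(2011)]{km} T. Kolda, J. Mayo. Shifted power method for computing tensor eigenpairs. \emph{SIAM J. Matrix Anal. Appl.}, 2011.
\bibitem[Lee et~al.(2019)]{lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 2019.
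\bibitem[Leurgans et~al.(1993)]{lra} S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.}, 1993.
\bibitem[Ma et~al.(2016)]{mss} T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem[Mu et~al.(2015)]{mhg} C. Mu, D. Hsu, D. Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. \emph{SIAM J. Matrix Anal. Appl.}, 2015.
\bibitem[Sanjabi et~al.(2019)]{sbrl} M. Sanjabi, S. Baharlouei, M. Razaviyayn, J. Lee. When does non-orthogonal tensor decomposition have no spurious local minima? Preprint, 2019.
\bibitem[Sharan and Valiant(2017)]{sv} V. Sharan, G. Valiant. Orthogonalized ALS: a theoretically principled tensor decomposition algorithm for practical use. \emph{ICML}, 2017. arXiv:1703.01804.
\bibitem[Shub(1987)]{shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
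\bibitem[Uschmajew(2014)]{usch} A. Uschmajew. A new convergence proof for the higher-order power method and generalizations. arXiv:1407.4586.
\bibitem[Wang and Lu(2017)]{wl} P.-A. Wang, C.-J. Lu. Tensor decomposition via simultaneous power iteration. \emph{ICML}, 2017.
\bibitem[Yang(2019)]{yang} Y. Yang. The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence. arXiv:1911.10921.
\bibitem[Ye and Hu(2022)]{yehu} K. Ye, S. Hu. When geometry meets optimization theory: partially orthogonal tensors. arXiv:2201.04824.
\end{thebibliography}

\appendix

\section{Convergence of the symmetric iteration for incoherent tensors}

We work in the span of the factors, so $d=k$. Let $I_j$ denote the first $j$ columns of the $k\times k$ identity. The next lemma controls any number of deflations with constants independent of $k$.

\begin{lemma}\label{lem:defl}
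Let $\|\cdot\|_\bullet$ be $\|\cdot\|$ or $\|\cdot\|_\star$, and let $\theta$ be at most a small constant. Suppose $\|A^TA-I\|_\bullet\le\theta$ and $\|N-I_j\|_\bullet\le\theta$. Put $X=\orth(AN)$, $P=I-XX^T$ and $J=\{j+1,\dots,k\}$. Then $\|A^TPA-\Pi_J\|_\bullet=O(\theta)$, and every row and column of $A^TX-I_j$ has Euclidean norm $O(\theta)$.
\end{lemma}
\begin{proof}
With $G=A^TA$ we have $A^TPA=G-GN(N^TGN)^{-1}N^TG$, which gives the first claim. For $l>j$, the vector $XX^TA_l=AN(N^TGN)^{-1}N^TGe_l$ has norm $O(\theta)$, because $I_j^Te_l=0$. This bounds row $l$.

For $i\le j$, the same bound applied to the first $i-1$ columns shows that $A_i$ has a projection of size $O(\theta)$ on their span. Since $AN_i=A_i+O(\theta)$, we get $\|X_i-A_i\|=O(\theta)$. This bounds row $i$ and column $i$.
\end{proof}

We pair the lemma with one observation. Put $b=B^TY$ and $c=C^TZ$, and suppose that the rows and columns of $b-I_j$ and $c-I_j$ have norm $O(\theta)$. Then $T(\cdot,Y_i,Z_i)$ is a positive multiple of $A(e_i+F_i)$, where $F_{ii}=0$ and
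\begin{equation}\label{eq:F}
F_{li}=\frac{w_l\,b_{li}c_{li}}{w_i\,b_{ii}c_{ii}}\quad(l\ne i),\qquad \|F\|_\star=O(\gamma\theta^2).
\end{equation}
The bound is Cauchy--Schwarz along each row and column.

Now let $T$ be symmetric. Fix $\theta>0$ with $\theta\ge\nu$ and $\gamma\theta\le\delta_0$. Let $\eta$ be a sufficiently large absolute multiple of $\gamma\theta$. Say that the first $j$ columns are \emph{locked} if, after relabelling, they equal $\orth(AN)$ with $\|N-I_j\|_\star\le\theta$. By Lemma~\ref{lem:defl} and \eqref{eq:F}, locked columns stay locked, and their outputs have error $O(\gamma\theta^2)$.

\begin{lemma}\label{lem:lock}
Suppose the first $j-1$ columns are locked, and let $J=\{j,\dots,k\}$. Then \eqref{eq:v} has the form in Lemma~\ref{lem:square}, and every vector in $WA^T\mathrm{range}(P^{(t)})$ is $J$-dominated. If $v\in\mathcal B_{\{m\}}$, the first $j$ columns are locked after $O(\log(\gamma k/\theta))$ more sweeps.
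\end{lemma}
\begin{proof}
Lemma~\ref{lem:defl} gives $\|K_t-\Pi_J\|_\star=O(\gamma\theta)\le\eta/2$. If $x$ is in the range of $P^{(t)}$ and $a=A^Tx$, then $N^Ta=0$. So for $i<j$ we have $|a_i|\le\theta\|a\|_\infty$, and hence $|v_i|\le\gamma\theta\|v\|_\infty$.

Let $v\in\mathcal B_{\{m\}}$, put $a=A^TX_j$, and let $r=\|a-a_me_m\|/a_m\le\gamma\sqrt k$. The next value of $a$ is proportional to $A^TP^{(t+1)}An$, where $n_l=w_la_l^2/(w_ma_m^2)$. Here $n_m=1$, $\|n-e_m\|\le2\eta r$ and $\|n\|_\infty\le\gamma$. So coordinate $m$ of this vector is $1+O(\gamma\theta)$, and its other coordinates have norm at most $2\eta r+O(\theta)(1+r)$. Thus $r'\le r/2+O(\theta)$.

After the stated number of sweeps, $\|a-e_m\|=O(\theta)$. Relabel $m$ as $j$. By \eqref{eq:F}, one more sweep locks the first $j$ columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Suppose that almost surely the first $j-1$ columns become locked and converge geometrically. By Lemma~\ref{lem:lock}, the argument of Proposition~\ref{prop:orth} applies from the time they are locked. So column $j$ almost surely enters some $\mathcal B_{\{m\}}$ and converges geometrically. By Lemma~\ref{lem:lock} it also becomes locked.

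Once all columns are locked, the output error is $O(\gamma\theta^2)$ and $\hat w_i=w_i(1+O(\theta))+O(w_{\max}\theta^3)$. Take $\theta=\nu$. The case $\nu=0$ is Proposition~\ref{prop:orth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\theta=\max\{\nu,\sigma^{1/4}\}$ and $L=\lceil4\log_2(1/\sigma)\rceil$, so that $\eta L=O(\delta_0)$. Except with probability $\sigma/2$, every noise vector in the first $O(kL)$ sweeps has norm at most $\sigma^{0.9}$.

Such noise changes $N$ by at most $\sqrt\sigma\le\theta^2$ in the $\star$-norm. It adds to \eqref{eq:v} the quadratic term $\|A^{-T}W^{-1}v\|^2\zeta_t$, where $\|\zeta_t\|=O(\sigma^{0.9})$. The bilinear form of this term has norm $O(\gamma^2k\sigma^{0.9})\le\eta/2$. In the recursion for $r$, the noise adds at most $\theta$. So locked columns stay locked, and Lemma~\ref{lem:lock} remains true.

Suppose that $j-1$ columns are locked at time $0$, and fix distinct $l,m\in J$. Call an orbit \emph{tied} if $v_l,v_m\ge0.9\|v\|_\infty$ at times $1,\dots,L$. Condition on all the noise except the vector added to column $j$ in the first of these sweeps.

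By \eqref{eq:drop}, the deficit $s=1-v_l/\|v\|_\infty$ of a tied orbit satisfies $s'\ge1.9s-O(\eta)$, and the same holds for $m$. Reading this backwards from time $L$, and scaling so that $v_m=1$, we get
\[
v_l^{(t)}\ge1-\beta_t,\qquad\|v^{(t)}\|_\infty\le1+\beta_t,\qquad\beta_t=\min\{1/9,\ O(\eta+1.9^{t-L})\}.
\]
Note that $\sum_t\beta_t=O(1)$. For two tied orbits, \eqref{eq:diff} therefore gives $\|\Delta^{(t)}\|_\infty=O(2^t)\|\Delta^{(1)}\|_\infty$. Substituting this into coordinate $l$ of \eqref{eq:diff} yields
\[
2^{-L}|\Delta^{(L)}_l|\ \ge\ \Omega(1)\,|\Delta^{(1)}_l|-O(\eta L)\,\|\Delta^{(1)}\|_\infty .
\]
Hence, once the other coordinates in $J$ are fixed at time $1$, the values of $v_l/v_m$ that give a tied orbit lie in an interval of length $O(2^{-L})$.

Before normalization, the $J$-coordinates at time $1$ are Gaussian with covariance $\sigma^2(WA^TPAW)_{JJ}\succeq(\sigma/2\gamma)^2I$, and $|v_m|\le2$ when the noise is bounded. So the probability of a tie with bounded noise is $O(\gamma2^{-L}/\sigma)$. The sum over all pairs and all $j$ is at most $\sigma/2$.

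If no pair is tied, all coordinates but one have dropped to $0.9$ by time $L$. Within $O(L)$ more sweeps, $v$ enters some $\mathcal B_{\{m\}}$ and column $j$ is locked. The theorem follows by induction on $j$.
\end{proof}

\section{Global convergence of the in-place iteration}\label{app:dyn}

Frames $X,Y,Z\in\R^{d\times j}$ form a \emph{chain} if each $(X_i,Y_i,Z_i)$ is a critical point of $T$ on $\mathcal S_i$. Put $\lambda_i=T(X_i,Y_i,Z_i)$. Then $T(\cdot,Y_i,Z_i)$ equals $\lambda_iX_i$ plus a combination of earlier columns, and similarly in the other modes. The negative Hessian on the tangent space of $\mathcal S_i$ is
\[
Q_i(u,v,s)=\lambda_i\big(\|u\|^2+\|v\|^2+\|s\|^2\big)-2T(u,v,Z_i)-2T(u,Y_i,s)-2T(X_i,v,s).
\]
The chain is \emph{stable} if every $Q_i\succeq0$, and \emph{strictly stable} if every $Q_i\succ0$. Call $T$ \emph{regular} if every stable chain is strictly stable. A stable chain can be extended by maximizing $T$ on the next $\mathcal S_i$, so regularity need only be checked for chains of length $d$.

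\begin{proposition}\label{prop:dyn}
Let $T$ be regular and $k\le d$. For all but finitely many $\mu>0$, the in-place iteration converges geometrically to a stable chain from almost every initialization.
\end{proposition}

We use the following classical facts. In this appendix, constants may depend on $T$, $\mu$ and the orbit.
\begin{itemize}
\item A polynomial on a product of spheres has finitely many critical values.
\item ({\L}ojasiewicz; see \citealp{ama}.) Let $f$ be real analytic on an analytic Riemannian manifold, and let $f^*\in\R$. On each compact set there is a $\vartheta\in(0,1)$ such that $|f-f^*|^{1-\vartheta}=O(\|\nabla f\|)$ wherever $|f-f^*|$ is small.
\item (\citealp{shub}, Theorem III.7.) Suppose the derivative of a smooth local diffeomorphism at a fixed point has spectral radius greater than $1$. Then for some neighborhood of that point, the points whose forward orbits stay in the neighborhood lie in a disc of lower dimension.
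\end{itemize}

\begin{proof}
\emph{Choice of $\mu$.} Given a stable chain, its stable extensions by one column form a compact set of isolated points. So there are finitely many stable chains. We require that $-\mu$ is not a critical value on any of the sets $\mathcal S_j$ that they define. If $k=d$, we also require that $|\det T_{(1)}(Z\odot Y)|$ is not identically $\mu^d$ on a component of $O(d)^2$, and likewise in the other modes. This excludes finitely many $\mu$.

\emph{Null sets.} Fix $Y,Z$, put $M=T_{(1)}(Z\odot Y)$, and consider $X\mapsto X'=\orth(M+\mu X)$. Let $D_i(X)$ be the leading $i\times i$ minor of $X^TM+\mu I$. Its average over all sign changes of the columns of $X$ is $\mu^i$. For $i<d$ the frames of length $i$ form a connected manifold, so $D_i\ne0$ almost everywhere. The average of $D_d$ over even sign changes is $\mu^d+\det X\det M$. So for almost every $Y,Z$, we also have $D_d\ne0$ almost everywhere on each component of $O(d)$.

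Suppose every $D_i\ne0$. Then $X'$ is defined, and orthogonal projection maps $\{X_1,\dots,X_i\}^\perp$ isomorphically onto $\{X'_1,\dots,X'_i\}^\perp$. The derivative of $X\mapsto X'$ is block triangular, and its diagonal blocks are positive multiples of these projections. So each of the three updates is a local diffeomorphism almost everywhere, and a sweep pulls null sets back to null sets.

\emph{Convergence of the next column.} We use induction on $j$. Suppose that the first $j-1$ columns converge to a stable chain with error $O(\rho^{2t})$, where $0<\rho<1$. Let $p_t=(x_t,y_t,z_t)$ be column $j$, and let $\bar p_t$ be the nearest point of the limiting $\mathcal S_j$. Then $\|p_t-\bar p_t\|=O(\rho^{2t})$.

The vector $x_{t+1}$ maximizes $T(x,y_t,z_t)+\mu\langle x,x_t\rangle$ over a unit sphere that passes within $O(\rho^{2t})$ of $x_t$. The same holds in the other modes. Adding the three inequalities, and using the three first-order conditions, gives
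\begin{align*}
T(\bar p_{t+1})-T(\bar p_t)&\ge\tfrac\mu2\|\bar p_{t+1}-\bar p_t\|^2-O(\rho^{2t}),\\
\|\nabla_{\mathcal S_j}T(\bar p_t)\|&=O\big(\|\bar p_{t+1}-\bar p_t\|+\rho^{2t}\big).
\end{align*}
To absorb the errors, put $f(p,s)=T(p)-s^2$ on $\mathcal S_j\times\R$, and $q_t=(\bar p_t,R\rho^t)$ with $R$ large. Then
\[
f(q_{t+1})-f(q_t)=\Omega(\|q_{t+1}-q_t\|^2),\qquad\|\nabla f(q_t)\|=O(\|q_{t+1}-q_t\|).
\]
Let $f^*=\lim f(q_t)$ and $g_t=f^*-f(q_t)>0$. By concavity and the {\L}ojasiewicz inequality, for large $t$,
\[
g_t^\vartheta-g_{t+1}^\vartheta\ \ge\ \vartheta g_t^{\vartheta-1}(g_t-g_{t+1})=\Omega(\|q_{t+1}-q_t\|).
\]
So the sequence has finite length, and $p_t$ converges to a critical point on $\mathcal S_j$. The Gram--Schmidt normalizers tend to $\lambda_j+\mu$, which is nonzero by our choice of $\mu$ and is therefore positive. Thus the first $j$ columns converge to a fixed point near which their sweep map is smooth.

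\emph{Stability of the limit.} The derivative at this fixed point is block triangular. Write the matrix of $Q_i$ as $\lambda_iI-L-L^T$, with $L$ strictly lower triangular with respect to the three modes. The $i$th diagonal block of the derivative is the invertible map $h\mapsto h'$ defined by
\[
\big((\lambda_i+\mu)I-L\big)(h'-h)=-Q_ih .
\]
Expanding $Q_i(h')$ gives
\[
Q_i(h')=Q_i(h)-(\lambda_i+2\mu)\|h'-h\|^2,\qquad\|h'-h\|^2=\Omega(\|Q_ih\|^2)=\Omega(|Q_i(h)|).
\]
If $Q_i\succ0$, then $Q_i(h)$ decays geometrically under iteration, so the block has spectral radius less than $1$. If $Q_i(h)<0$ for some $h$, then $|Q_i(h)|$ grows geometrically, so the spectral radius exceeds $1$.

Cover the unstable fixed points by countably many of the neighborhoods in the third fact. An orbit converging to one of these points must hit a countable union of null sets. Since sweeps pull null sets back to null sets, almost no orbit does so. So the limit is a stable chain, and it is strictly stable by regularity. The derivative there has spectral radius less than $1$, so the convergence is geometric.
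\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
It remains to show that almost every $T$ is regular. For $(X,Y,Z)\in O(d)^3$, put $S_{lmn}=T(X_l,Y_m,Z_n)$ and
\[
\Gamma(T;X,Y,Z)=(S_{lii},S_{ili},S_{iil})_{l>i}\in\R^{3d(d-1)/2}.
\]
The zeros of $\Gamma$ are the chains of length $d$. At a zero, the derivative in $(X,Y,Z)$ is block triangular with diagonal blocks $-Q_i$. The derivative in $T$ is onto, since the coordinates of $\Gamma$ are distinct entries of $S$. So the zero set is a manifold, and we apply Sard's theorem to its projection onto $T$. For almost every $T$, all the $Q_i$ are nonsingular at every chain.
\end{proof}

\section{Stable chains of incoherent tensors}

The iterates stay in the spans of the factors, so again $d=k$. Stability gives $\lambda_i\ge0$ for $i<k$. Changing the sign of $X_k$ if necessary, we may assume $\lambda_k\ge0$ too.

We first classify a single column. Nothing in the next lemma depends on $\gamma$.

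\begin{lemma}\label{lem:one}
Let $\epsilon\le\theta$, with $\theta$ at most a small constant, and let $\emptyset\ne J\subseteq[k]$. Let $P_A,P_B,P_C$ be orthogonal projections satisfying the following two conditions and their analogues in the other modes.
\begin{enumerate}
\item[(P1)] $\|A^TP_AA-\Pi_J\|\le\theta$.
\item[(P2)] $WA^Tx$ is $J$-dominated for every $x$ in the range of $P_A$.
\end{enumerate}
Let $(x,y,z)$ be a critical point of $T$ on the unit spheres of the three ranges, with value $\lambda\ge0$ and $Q\succeq0$. Put $a=A^Tx$, $b=B^Ty$, $c=C^Tz$. Then, after changing the signs of factors, there is an $m\in J$ such that:
\begin{enumerate}
\item $a,b,c$ are within $O(\theta)$ of $e_m$, and $\lambda=(1+O(\theta))w_m$;
\item $w_l|a_l|,\ w_l|b_l|,\ w_l|c_l|\le2\lambda$ for every $l$;
\item $\|(a_l,b_l,c_l)\|=O(\|r_l\|)$ for $l\in J\setminus\{m\}$, where $r_l=(a_l,b_l,c_l)-\frac{w_l}{\lambda}(b_lc_l,\,a_lc_l,\,a_lb_l)$.
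\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $P_BT(x,\cdot,\cdot)P_C$ has the singular pair $(y,z)$ with value $\lambda$. Since $Q(0,v,s)\ge0$, its norm is $\lambda$. By (P2), some $l\in J$ maximizes $w_l|a_l|$ over $[k]$. By (P1), both $B^TP_BB_l$ and $C^TP_CC_l$ are within $\theta$ of $e_l$. Therefore
\[
\lambda\ge|T(x,P_BB_l,P_CC_l)|\ge(1-O(\theta))\,\|Wa\|_\infty>0 .
\]
The same argument in the other modes completes part 2.

Criticality says that $x=P_AAn$, where $n=W(b\circ c)/\lambda$. By part 2, $\|n\|=O(1)$. So (P1) gives $\|a-\Pi_Jn\|=O(\theta)$. Together with the other modes, this yields
\begin{equation}\label{eq:res}
\sum_{l\notin J}\|(a_l,b_l,c_l)\|^2+\sum_{l\in J}\|r_l\|^2=O(\theta^2).
\end{equation}

Consider $g(p)=(p_1-p_2p_3,\ p_2-p_1p_3,\ p_3-p_1p_2)$ on $[-2,2]^3$. Its zeros are the origin, where its derivative is the identity, and the four sign vectors with product $1$. By compactness, $\|p\|=O(\|g(p)\|)$ at all points whose $\ell_\infty$ distance from these sign vectors is at least $0.1$.

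Call $l\in J$ \emph{active} if $p=(w_l/\lambda)(a_l,b_l,c_l)$ is closer than $0.1$ to one of the sign vectors. Since $r_l=(\lambda/w_l)g(p)$, every inactive $l\in J$ satisfies the bound in part 3. By \eqref{eq:res}, the coordinates that are not active have total norm $O(\theta)$. Since $\|a\|^2\ge1-\epsilon$, some index is active. Change the signs of the active factors so that each of their sign vectors is $(1,1,1)$. This preserves $T$.

Suppose that two indices are active. Let $\xi$ be a unit vector supported on them with $\sum_l\xi_l/w_l=0$. Put $u=P_AA\xi$, $v=P_BB\xi$ and $s=P_CC\xi$. For active $l$ we have $|a_l-\lambda/w_l|\le a_l/9$. So $|\langle u,x\rangle|=|\langle\xi,a\rangle|\le\|a\|/9$, and similarly in the other modes. By (P1) and part 2, the vectors $u,v,s$ have norm $1+O(\theta)$ and $T(u,v,z)\ge(0.9-O(\theta))\lambda$. Their tangential parts $\bar u,\bar v,\bar s$ satisfy
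\[
T(\bar u,\bar v,z)=T(u,v,z)-\lambda\langle u,x\rangle\langle v,y\rangle\ge0.8\lambda ,
\]
and the other two cross terms obey the same bound. Hence $Q(\bar u,\bar v,\bar s)\le(3+O(\theta)-4.8)\lambda<0$, a contradiction.

So there is exactly one active index $m$, and $a,b,c$ are within $O(\theta)$ of $e_m$. Finally, $\|r_m\|=O(\theta)$ gives $w_m/\lambda=1+O(\theta)$.
\end{proof}

\begin{proposition}\label{prop:chains}
Assume (i) $\gamma\epsilon\le\delta_0$ or (ii) $\phi\le\delta_0$. Let $X,Y,Z$ be a stable chain of length $j$, and put $a=A^TX$, $b=B^TY$, $c=C^TZ$. After relabelling the factors and changing signs, the following holds in every mode, with $F$ defined as in \eqref{eq:F}.
\begin{enumerate}
\item[(i)] $\|a_i-e_i\|=O(\epsilon)$, $\ \lambda_i=(1+O(\epsilon))w_i$, and $\|F\|=O(\gamma\epsilon^2)$. The chain is strictly stable.
\item[(ii)] $\|a_i-e_i\|=O(\phi)$, $\ \lambda_i=(1+O(\phi))w_i$, and $\|F\|_F=O(\phi)$.
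\end{enumerate}
\end{proposition}
\begin{proof}
Let $a^\circ,b^\circ,c^\circ$ be the off-diagonal parts of $a,b,c$, and let $D$ be the largest of their Frobenius norms. In case (i) set $\theta=\epsilon$. In case (ii) set $\theta=3K\phi$, with an absolute constant $K\ge1$ chosen below. We prove by induction on $j$ that column $i$ satisfies the conclusions of Lemma~\ref{lem:one} with $m=i$, that $\|F\|\le\theta$, and in case (ii) that $D\le K\phi$.

Assume this for $j-1$ columns. In the first mode these columns are $\orth(A(I_{j-1}+F))$, and similarly in the others. So Lemma~\ref{lem:defl} gives (P1) with $J=\{j,\dots,k\}$ and error $O(\theta)$.

If $x$ is orthogonal to these columns, then for each $i<j$,
\[
0=T(x,Y_i,Z_i)=\sum_lw_l\langle A_l,x\rangle\,b_{li}c_{li}.
\]
Here $b_{ii}c_{ii}\ge1/2$ and $\sum_{l\ne i}|b_{li}c_{li}|=O(\theta^2)$. So $w_i|\langle A_i,x\rangle|=O(\theta^2)\|WA^Tx\|_\infty$, which proves (P2) whatever the weights are. Lemma~\ref{lem:one} now applies to column $j$, and we relabel its index $m$ as $j$. It remains to restore the bounds on $F$ and $D$.

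\emph{Case (i).} By Lemmas~\ref{lem:defl} and~\ref{lem:one}, the rows and columns of $b-I_j$ and $c-I_j$ have norm $O(\epsilon)$. So \eqref{eq:F} gives $\|F\|=O(\gamma\epsilon^2)\le\epsilon$.

For a tangent vector $u$ we have $|\langle A_j,u\rangle|=O(\epsilon)\|u\|$. Also $w_l|c_{lj}|=O(\gamma\epsilon)\lambda_j$ for $l\ne j$. Hence $|T(u,v,Z_j)|=O(\gamma\epsilon)\lambda_j\|u\|\|v\|$. The other cross terms are bounded in the same way, so $Q_j\succ0$.

\emph{Case (ii).} With the new column included, $D=O(K\phi)$. We claim that
\begin{equation}\label{eq:boot}
D=O(\phi+D^2),
\end{equation}
with a constant that does not depend on $K$.

Let $n$ be the matrix with entries $n_{li}=w_lb_{li}c_{li}/\lambda_i$. By parts 1 and 2 of Lemma~\ref{lem:one}, its diagonal is $O(1)$ and its off-diagonal part has Frobenius norm at most $2D$. Criticality gives $X_i=(I-\sum_{m<i}X_mX_m^T)An_i$. So for $l>i$,
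\[
a_{li}-n_{li}=\big((A^TA-I)n\big)_{li}-\sum_{m<i}a^\circ_{lm}\,(a^Tn)_{mi}.
\]
The first term contributes Frobenius norm $O(\phi)$. The second is an entry of the product of $a^\circ$ with the strictly upper triangular part of $a^Tn$, so it contributes $O(D^2)$. The other modes are the same. By part 3 of Lemma~\ref{lem:one}, the entries of $a,b,c$ below the diagonal have Frobenius norm $O(\phi+D^2)$.

For the entries above the diagonal, $X^TX=I$ gives $a^T(A^TA)^{-1}a=I$, so $\|a^Ta-I\|_F=O(\phi)$. For $l<i\le j$,
\[
(a^Ta)_{li}=a_{ll}a_{li}+a_{il}a_{ii}+(a^{\circ T}a^\circ)_{li}.
\]
Solving for $a_{li}$ proves \eqref{eq:boot}.

Take $K$ to be at least twice the constant in \eqref{eq:boot}, and then take $\delta_0$ small. The quadratic term is absorbed, and $D\le K\phi$. By part 2 of Lemma~\ref{lem:one}, $|F_{li}|\le3|b_{li}|$. Hence $\|F\|_F\le3D\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
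At a stable chain, $\hat A$ is $A(I+F)$ with its columns normalized. So by Propositions~\ref{prop:dyn} and~\ref{prop:chains}, it suffices to show that $T$ is regular. In case (i) we have already shown this.

In case (ii), regularity depends only on the weights and the three Gram matrices. Taking Gram matrices is a submersion on tuples of independent unit vectors, so we may continue to assume $d=k$. As in the proof of Theorem~\ref{thm:generic}, it suffices to show that the derivative of $\Gamma$ in the unit factors is onto at every stable chain of length $k$.

Varying $A$ in the direction $XUX^TA$ changes $S_{lmn}$ by $\sum_eU_{le}S_{emn}$. Take $U=e_le_i^T$ with $l>i$. Among the coordinates of $\Gamma$ belonging to columns $1,\dots,i$, this changes only $S_{lii}$, and it changes it by $\lambda_i\ne0$. Using all three modes, we get a triangular system that spans the target.

A diagonal $U$ does not change $\Gamma$ at a zero, but it changes $\|A_l\|^2$ by $2\sum_ia_{li}^2U_{ii}$. The matrix $a\circ a$ is diagonally dominant by Proposition~\ref{prop:chains}. So we can add a diagonal term to each variation to preserve the unit norms.
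\end{proof}

\section{Proofs of additional results}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Put $\bar\epsilon=\delta_0/\gamma$. Suppose that, up to column scaling, $\hat B=B(I+F_B)$ and $\hat C=C(I+F_C)$, with $\|F_B\|,\|F_C\|\le\theta\le\bar\epsilon$. By Proposition~\ref{prop:chains}, the output of Orth-ALS has this form in all modes for large $N$. The ALS update of the first mode is $AWH'H^{-1}$, where
\[
H'=(B^T\hat B)\circ(C^T\hat C),\qquad H=(\hat B^T\hat B)\circ(\hat C^T\hat C).
\]
All four matrices in parentheses are $I+O(\bar\epsilon)$, and corresponding ones differ by $O(\theta)$. By Schur's inequality $\|M\circ M'\|\le\|M\|\|M'\|$, the diagonal part of $H'-H$ has norm $O(\theta)$ and its off-diagonal part has norm $O(\bar\epsilon\theta)$.

Since $H^{-1}=I+O(\bar\epsilon)$, the matrix $H'H^{-1}$ has diagonal $1+O(\theta)$ and off-diagonal part of norm $O(\bar\epsilon\theta)$. Up to column scaling, the update is therefore $A(I+F_A)$ with $\|F_A\|=O(\gamma\bar\epsilon\theta)\le\theta/2$. The other modes are the same, so $\theta$ halves in each sweep. As $\theta\to0$ the update tends to $AW$, and the fitted tensor tends to $T$.
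\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:traps}]
(a) Take $d=k$, unit weights, and $A^TA=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $\rho=1/k$. Let $x$ be the unit vector along $\sum_iA_i$. Its correlation with each factor is $\alpha=\sqrt{(2-1/k)/k}$, and $T(x,\cdot,\cdot)=\alpha AA^T$. This matrix has eigenvalue $\lambda=\alpha(2-1/k)$ on $x$, and eigenvalue $\lambda'=\alpha(1-1/k)$ on $x^\perp$.

The derivative of the symmetric iteration at $x$ is $2\lambda'/\lambda<1$. Also $Q\succeq(\lambda-2\lambda')I\succ0$. So by the linearization in Appendix~\ref{app:dyn}, the point $(x,x,x)$ attracts the in-place iteration as well.

(b) Take $d=12$ and unit weights, and index the factors by $(t,s)\in\mathbb Z_4\times\{1,2,3\}$. Call $t$ the level. In mode $s$, give factor $(t,s)$ inner product $\rho$ with the two factors $(t+1,s')$, $s'\ne s$, and make all other pairs orthogonal. These Gram matrices are positive definite.

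Let state $t$ be the triple whose mode-$s$ vector is factor $(t,s)$. Its correlations in mode $s$ are supported on
\[
\Sigma_t^s=\{(t,s)\}\cup\{(t+1,s'):s'\ne s\}.
\]
If $\{s,s',s''\}=\{1,2,3\}$, then $\Sigma_t^{s'}\cap\Sigma_t^{s''}=\{(t+1,s)\}$. So one parallel sweep maps state $t$ to state $t+1$. The three supports have no common element, so $T$ vanishes at each state.

Now linearize at state $t$, modulo rescaling of the three vectors. After one sweep, the perturbation in mode $s$ is a combination of the factors $(t,s')$ and $(t+1,s')$ with $s'\ne s$. Its correlations lie in levels $t-1$, $t$ and $t+1$.

The second sweep multiplies these by correlations in levels $t+1$ and $t+2$. In mode $s$, only the factors $(t+1,s')$ with $s'\ne s$ survive, and their correlations lie in levels $t$ and $t+1$. The third sweep multiplies by correlations in levels $t+2$ and $t+3$, which gives zero. So the derivative around the cycle vanishes, and the cycle attracts an open set.
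\end{proof}

\end{document}
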